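# Sublinear Beam Alignment via Side-Lobe Exploration in Heteroscedastic Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beam alignment (BA) is the task of finding the strongest beam of a codebook from noisy power measurements. Wei, Zhong and Tan cast it as pure exploration with heteroscedastic Gaussian rewards and analyzed a two-phase algorithm as the risk $\delta$ tends to zero. Their algorithm takes time at least linear in the codebook size $K$. In this work, we keep their codebook, actions and reward law, and develop the *Side-Lobe Sieve* (SLS) for channels with at most $L$ paths. At every confidence level, and apart from a gap term, SLS needs $O(K^{1-1/m}\ln(1/\delta))$ time steps. Here $2\le m\le L-1$ counts the paths that are not resolved, and SLS does not need to know it. When at most one path is unresolved, the dependence on $K$ drops to $\ln K\ln\ln K$. For every $m\ge2$ we prove a matching lower bound. The same algorithm attains the optimal instance-dependent constant as $\delta\to0$.

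## I. Introduction

A millimeter-wave (mmWave) transmitter must point a narrow beam at its user before it can send data. Sweeping all $K$ beams takes longer as the array grows, so one would like to certify the best beam after probing only a small part of the codebook.

Much faster searches are known when the probing beams can be designed, for example as multi-armed beams [2] or as a hierarchy of widths [3]. For a fixed narrow-beam codebook, BA has mainly been studied as a multi-armed bandit problem. Ghosh *et al.* [4] assume that the mean rewards are unimodal, a property that side lobes and reflections destroy. Even under unimodality, Poiani *et al.* [5] showed that linear dependence on $K$ is unavoidable in the worst case. Qin *et al.* [6] use the multipath model directly and bound the regret under regularity or identifiability assumptions.

The closest work is that of Wei, Zhong and Tan [1]. They allow sums of neighboring beams as actions, and their reward variance is proportional to the mean. Their main result [1, Theorem 2] bounds $\limsup_{\delta\to0}\mathbb E[\tau]/\ln(1/\delta)$ for Two-Phase Heteroscedastic Track-and-Stop (2PHT&S). The general theory of this limit goes back to Chernoff [7] and to Garivier and Kaufmann [8]. Degenne and Serré [9] recently attained the optimal limit in all dominated models. These results do not say how the limit grows with $K$ in the BA problem, and they give no sublinear bound at a fixed $\delta$.

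In this paper, we address both questions. First, we prove lower bounds showing that a strong cluster of paths can hide under the side lobes of the other paths. Second, we design SLS, which matches these bounds at every confidence level. It needs no angular separation and no condition on the gains, and it becomes faster when some paths are well separated. Third, we show that SLS also has the optimal limit as $\delta\to0$. This last property alone is of a known type [8], [9]. Our contribution is the sharp dependence on $K$, obtained together with that limit.

Several of our tools are borrowed. The sieve combines sequential halving [11] with coarse-to-fine search [12]. Its analysis uses an elementary growth bound in the spirit of the Remez and Turán–Nazarov inequalities [13]. The preliminary test follows the explore-then-verify approach [14] with a split likelihood ratio [15]. The hidden clusters are classical sine-power windows [16].

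Section II gives the model and the lower bounds, and Section III presents SLS and its analysis. Section IV discusses examples and limitations, and Section V concludes.

## II. Problem Formulation

### A. System Model

The base station has $N$ antennas at half-wavelength spacing, with array response $\mathbf a(\theta)=N^{-1/2}(e^{-\mathrm i\pi\nu\theta})_{\nu=0}^{N-1}$. As in [1], the codebook is $\mathbf f_k=\mathbf a(-1+2k/K)$ for $0\le k<K$, and the channel is $\mathbf h=\sum_{l=1}^L\beta_l\mathbf a(\theta_l)$. The angles and complex gains are arbitrary. Gains may be zero, so $L\ge2$ is only an upper bound on the number of paths.

We assume that the codebook is oversampled, as it is in the experiments of [1]. That is, for a fixed $\kappa\ge2$,
$$1+1/\kappa\le K/N\le\kappa. \tag{1}$$
Thus $\omega:=2\pi N/K$ stays in a compact subset of $(0,2\pi)$.

Beam indices and path positions $t_l=K(\theta_l+1)/2$ are taken modulo $K$, and $\|u\|$ is the distance from $u$ to $K\mathbb Z$. With transmit power $p$ and known noise variance $\sigma^2$, we have $\sqrt p\,\mathbf f_k^{\mathrm H}\mathbf h/\sigma=X(k)$, where
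$$X(t)=\sum_{l=1}^Lb_lD(t-t_l),\qquad D(u)=\sum_{\nu=0}^{N-1}e^{2\pi\mathrm i\nu u/K},\qquad b_l=\frac{\sqrt p\,\beta_l}{\sigma N}. \tag{2}$$

### B. Problem Setup

The action set $\mathcal A$ is that of [1]. A *super arm* $A\in\mathcal A$ is a nonempty set of at most $J=2\lceil K/N\rceil-1$ consecutive beams. After division by $\sigma^2$, a pull of $A$ returns an independent reward with law
$$\mathcal N(x_A,2x_A),\qquad x_A=\frac{|X_A|^2}{|\sum_{k\in A}\mathbf f_k|^2},\qquad X_A=\sum_{k\in A}X(k). \tag{3}$$
In particular, beam $k$ has mean $x_k=|X(k)|^2$.

Let $\mathcal H_L$ be the set of channels with a unique optimal beam $k^*$. An algorithm is *$\delta$-PAC on* $\mathcal H\subseteq\mathcal H_L$ if, on every channel of $\mathcal H$, it stops at an almost surely finite time $\tau$ and returns $k^*$ with probability at least $1-\delta$. Define the peak signal-to-noise ratio (SNR), the relative gap and the gap cost by
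$$s=x_{k^*},\qquad \Delta=1-\max_{k\ne k^*}x_k/s,\qquad H=\frac1{(1+s)\Delta^2}.$$

Fix $\gamma\in(0,1/(4L)]$. Path $l$ is *resolved* if $N|b_l|\ge\gamma\sqrt s$ and $\|t_l-t_j\|\ge\gamma K$ for all $j\ne l$. Let $L_{\rm r}$ be the number of resolved paths in the most favorable representation (2), and set
$$m(\mathbf h)=\max\{1,\,L-\max\{1,L_{\rm r}\}\},\qquad
\Phi_m=\begin{cases}\ln K\,\ln\ln K,&m=1,\\ K^{1-1/m},&m\ge2.\end{cases} \tag{4}$$
Every channel has $m(\mathbf h)\le L-1$.

Throughout, $\delta\le1/10$ and $\ell=\ln(1/\delta)$. The positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $(L,\kappa,\gamma)$. We assume that $K$ exceeds such a constant.

### C. Lower Bound on the Time Complexity

For $x,y>0$, the KL divergence from $\mathcal N(x,2x)$ to $\mathcal N(y,2y)$ is
$$d(x,y)=\frac12\Big(\frac xy-1-\ln\frac xy\Big)+\frac{(x-y)^2}{4y}.$$
Call a channel *regular* if all $x_A$ are positive. Let $\mathrm{Alt}(a)$ be the set of mean vectors of the regular channels in $\mathcal H$ whose optimal beam is not $a$. For regular $\mathbf h\in\mathcal H$, the characteristic time is
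$$T^*_{\mathcal H}(\mathbf h)=\min\Big\{\sum_Aw_A:\ w\ge0,\ \sum_Aw_Ad(x_A,y_A)\ge1\ \ \forall y\in\mathrm{Alt}(k^*)\Big\}. \tag{5}$$
Unlike in [1, Theorem 1], the alternatives are channels rather than arbitrary vectors of means.

**Theorem 1.**

(a) *Every algorithm that is $\delta$-PAC on $\mathcal H$ satisfies $\mathbb E[\tau]\ge T^*_{\mathcal H}(\mathbf h)\ln\frac1{2.4\delta}$ on every regular $\mathbf h\in\mathcal H$.*

(b) *There is a constant $\Delta_0>0$ with the following property. For every $2\le m\le L-1$ and $s>0$, some regular channel with $L-m$ resolved paths, peak SNR $s$ and $\Delta\ge\Delta_0$ satisfies*
$$T^*_{\mathcal H_L}(\mathbf h)\ge\frac{cK}{K^{1/m}+s}.$$

Part (a) is standard. If $T_A$ counts the pulls of $A$, then [10, Lemma 1] gives $\sum_A\mathbb E[T_A]\,d(x_A,y_A)\ge\ln\frac1{2.4\delta}$ for every $y\in\mathrm{Alt}(k^*)$. Part (b) is proved in Appendix A.

## III. Our Algorithm: SLS

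### A. A Baseline Algorithm

2PHT&S finds the best of $K/J$ disjoint groups of beams, and then searches that group and one neighbor. It pulls every group, so $\tau\ge K/J$.

The proof of [1, Theorem 2] arrives at the constant $c^*_{\rm I}+c^*_{\rm II}$, the sum of the unstructured characteristic times of the two phases, and then relaxes each term to a closed form. As printed, those closed forms are negative for large $\sigma^2$, so we compare with the unrelaxed constant. Consider the alternatives that raise one group $G$ above the best group $G^*$. They give
$$c^*_{\rm I}\ge\sum_{G\ne G^*}\frac1{d(x_G,x_{G^*})}\ge\frac{cK}{s+\ln K} \tag{6}$$
whenever the group means are within a factor $K^5$ of each other. This includes the channels of Theorem 1(b). At bounded SNR, the constant is therefore nearly linear in $K$.

### B. SLS

The idea is to judge a whole interval of beams from the side lobes seen at a bounded number of them.

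*1) Estimates.* Let $g(x)=x/\sqrt{1+x}$. A *batch* consists of $n\ge324$ pulls of $A$. Its value is $\sqrt{1+V}-1$, where $V$ is the mean squared reward. An *$(n,\eta)$-estimate* $\lambda_A$ is the median of $2\lceil9\ln(1/\eta)\rceil+1$ batch values. It is *accurate* if
$$|\lambda_A-x_A|\le9g(x_A)/\sqrt n, \tag{7}$$
which implies $|\lambda_A-x_A|\le x_A/2$. Estimates of several beams are *separated* if the largest one, $\lambda_a$, exceeds each of the others by more than $36g(\lambda_a)/\sqrt n$.

**Lemma 1.** *A batch value satisfies (7) with probability at least $8/9$, and an estimate is accurate with probability at least $1-\eta$. Consider accurate estimates of a set of beams containing $k^*$. If they are separated, then $a=k^*$. If $n>72^2H$, then they are separated.*

*Proof.* The variable $V$ has mean $q(x):=x^2+2x$ and variance $8x^2(1+x)/n$. The batch value $\lambda$ satisfies $q(\lambda)=V$, so $|V-q(x)|\ge(1+x)|\lambda-x|$. Chebyshev's inequality gives the first claim. By Hoeffding's inequality, the median lies with probability at least $1-\eta$ in any interval that contains each batch value with probability at least $2/3$.

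Accurate estimates have errors at most $9g(2\lambda_a)/\sqrt n\le18g(\lambda_a)/\sqrt n$, so separation implies $a=k^*$. If $n>72^2H$, then $s\Delta>72g(s)/\sqrt n$. The lead of $\lambda_{k^*}$ then exceeds $54g(s)/\sqrt n\ge36g(\lambda_{k^*})/\sqrt n$. ∎

*2) Scores.* The next lemma provides an envelope $E_r(t)$, which measures the size of $X$ around $t$ at scale $r$. Write $M_r=\max_tE_r(t)$ and $\operatorname{dist}(t)=\min_l\|t-t_l\|$. Let $q_0$ be the least power of two with $q_0\ge40L$.

**Lemma 2.** *There is a constant power of two $r_0\ge8q_0$ such that every channel in $\mathcal H_L$ has positive functions $E_r$ with the following properties for $1\le r'\le r\le K/4$.*

(i) *If $\|t-t'\|\le r$, then $E_r(t')\le CE_r(t)$.*

(ii) *If at most $n$ paths are at distance less than $r$ from $t$, then $E_r(t)\ge2^{-L}(r'/r)^nE_{r'}(t)$.*

(iii) *$|X(t)|\le CE_1(t)$ and $E_r(t)\le Cr'M_{r'}/(r+\operatorname{dist}(t))$.*

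(iv) *If all paths are within distance $r$ of $t$, then $E_r(t)\ge cM_r$.*

(v) *Let $t$ be an integer and $r\ge r_0$ a power of two. At least $19/20$ of the points $u=t+jr/q_0$, $0\le j<q_0$, satisfy $\max\{x_u,x_{u+1}\}\asymp E_r(t)^2$.*

(vi) *$M_r\le C\sqrt s/r$, and $E_r(t_l)\ge c\sqrt s/r$ for every resolved path $l$.*

*Proof.* See Appendix B. ∎

A *trial* at $(t,r)$ draws $u$ uniformly from the points in (v). It runs a batch of $324$ pulls on each of $u$ and $u+1$, and returns the larger value. The *score $S_r(t)$ with risk $\eta$* is the median of $2\lceil9\ln(1/\eta)\rceil+1$ trials. Since $1/20+2/9<1/3$, there is a constant $B\ge1$ such that
$$E_r(t)^2/B\le S_r(t)\le BE_r(t)^2$$
with probability at least $1-\eta$. We then call the score *accurate*.

**Lemma 3.** *There is a constant $c_0>0$ such that*
$$E_r(k)\ge c_0\,r^{1-m}M_r \tag{8}$$
*holds for $1\le r\le K/4$ in each of the following cases.*

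(a) *$m=1$, and $k$ is a beam nearest to a resolved path.*

(b) *$k=k^*$, and at least $L-m$ paths are at distance at least $r$ from $k^*$.*

(c) *$k=k^*$ and $m=L-1$.*

*Proof.* Case (a) follows from (i) and (vi). In case (b), properties (ii) and (iii) give $E_r(k^*)\ge cr^{-m}\sqrt s$, and (vi) applies. Case (c) follows from (b) if some path is at distance at least $r$, and from (iv) otherwise. ∎

*3) The sieve.* A *cell* of scale $r$ is the set of beams in $[t,t+r)\cap[0,K)$, where $t\in[0,K)$ is a multiple of $r$. Its envelope and score are those of $t$. The sieve runs in rounds $j=0,\dots,j^*$ at scales $r_j=\max\{r_0,2^{-j}R\}$ for $j\geq 1$, starting at scale $R$ in round $0$. To avoid a clash with the constant $r_0$, we write $r(j)=\max\{r_0,2^{-j}R\}$ for the scale of round $j$. The schedule is as follows.

| | $R$: largest power of two not exceeding | $j^*$ | $W_j$ | $\eta_j$ |
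|---|---|---|---|---|
| $m=1$ | $K/4$ | $\log_2(R/r_0)$ | $1$ | $\eta/\log_2K$ |
| $m\ge2$ | $K^{1/m}$ | $\lceil\log_2(K/R)\rceil$ | $2^{-j}K/R$ | $2^{-j-1}\eta$ |

The constant $\rho\ge r_0$ below is a power of two, fixed in the proof of Theorem 2. The constants $C_1,c_1$ are fixed in the proof of Lemma 4.

**Algorithm 1: Sieve$(m,\mathcal Z,\eta)$.** The input $\mathcal Z$ is a set of at most $L$ beams, called *anchors*.

1. Activate all cells of scale $R$.
2. In round $j$, score every active cell with risk $c_1\eta_j$.
3. Retain the $2\lceil C_1W_j\rceil$ cells with the highest scores, or all cells if there are fewer. Also retain every active cell that has a beam within distance $r(j)+\rho$ of an anchor.
4. If $j<j^*$, the active cells of round $j+1$ are the cells of scale $r(j+1)$ inside the retained cells. If $j=j^*$, output the beams of the retained cells.

**Lemma 4.** *For $\eta\le1/10$, the sieve uses at most $C\Phi_m\ln(1/\eta)$ pulls and outputs at most $C$ beams. Suppose that, for each $j$, beam $k$ either satisfies (8) at $r=r(j)$ or lies within $r(j)+\rho$ of an anchor. Then $k$ is in the output with probability at least $1-\eta$.*

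*Proof.* See Appendix C. ∎

*4) The preliminary test.* This step serves only to obtain the exact constant as $\delta\to0$. It is skipped unless $\ell\ge|\mathcal A|^4$. Put $\bar n=\lceil\sqrt\ell\,\rceil$ and $\epsilon=\bar n^{-1/4}$.

1. Compute an $(\bar n,1/(\bar n|\mathcal A|))$-estimate $\lambda_A$ of every super arm. Give up unless all estimates are positive and those of the $K$ beams are separated. Let $a$ be the leading beam.
2. Choose integers $n_A\ge0$ of least sum such that $\sum_An_Ad(\lambda_A,y_A)\ge(1+\epsilon)\ell$ for all $y\in\mathrm{Alt}(a)$. Give up unless they exist and $\sum_An_A\le\ell/\epsilon$.
3. Pull each $A$ another $n_A+\bar n$ times. Return $a$ if, on these new samples, the likelihood ratio of $\lambda$ to every $y\in\mathrm{Alt}(a)$ is at least $2/\delta$. Otherwise give up.

**Algorithm 2: SLS.** Run the preliminary test. If it returns nothing, run threads $m=1,\dots,L-1$ in turn, one pull each, until one of them returns a beam. Thread $m$ works in stages $i=1,2,\dots$, always with fresh samples. Stage $i$ uses $\eta=\delta/(10Li^2)$ and $n_i=324\cdot2^i\lceil\Phi_m\rceil$.

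- **Phase I: find anchors.** If $m=L-1$, set $\mathcal Z=\emptyset$. Otherwise run Sieve$(1,\emptyset,\eta)$ and score each output beam $k$ at scales $r_0$ and $\rho$, with total risk $\eta$. Call $k$ *certified* if $S_{r_0}(k)>4^LB^2S_\rho(k)$. Let $\mathcal Z$ consist of $L-m$ certified beams at pairwise distances greater than $2\rho$. If no such set exists, go to the next stage.
- **Phase II: shortlist.** Run Sieve$(m,\mathcal Z,\eta)$.
- **Phase III: compare.** Estimate the shortlisted beams with batch size $n_i$ and total risk $\eta$. If the estimates are separated, return the leading beam.

### C. Time Complexity Analysis of SLS

**Theorem 2.** *For any $\mathcal H\subseteq\mathcal H_L$, SLS is $\delta$-PAC on $\mathcal H$. For every $\mathbf h\in\mathcal H$ and every $\delta\le1/10$,*
$$\mathbb E[\tau]\le C\Big[\big(\Phi_{m(\mathbf h)}+H\big)\ln\frac1\delta+H\ln\ln(16+H)\Big]. \tag{9}$$
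*If $\mathbf h$ is regular, then also*
$$\lim_{\delta\to0}\frac{\mathbb E[\tau]}{\ln(1/\delta)}=T^*_{\mathcal H}(\mathbf h). \tag{10}$$

*Proof.* Write $T^*=T^*_{\mathcal H}(\mathbf h)$. We first state the properties of the preliminary test.

**Lemma 5.** *The preliminary test returns a wrong beam with probability at most $\delta/2$. Its expected length is at most $(2T^*+C)\ell$ if $\mathbf h$ is regular, and at most $C\ell$ otherwise. If $\mathbf h$ is regular and $T^*<\infty$, then as $\delta\to0$ its expected length is at most $(T^*+o(1))\ell$, and it returns a beam with probability $1-o(1)$.*

The proof is in Appendix D. We now analyze the threads, on any channel of $\mathcal H_L$.

*Correctness.* Suppose that the certification scores of a stage are accurate. A certified beam $k$ then has $E_{r_0}(k)>2^LE_\rho(k)$. By Lemma 2(ii) with $n=0$, some path lies within distance $\rho$ of $k$. So for $m<L-1$, the anchors lie within $\rho$ of $L-m$ distinct paths.

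If $k^*$ is farther than $r(j)+\rho$ from all anchors, Lemma 3(b) applies in round $j$. For $m=L-1$, Lemma 3(c) always applies. By Lemmas 4 and 1, a stage returns a wrong beam with probability at most $3\eta$. The sum over all stages and threads is less than $\delta/2$.

*Termination.* Consider thread $m=m(\mathbf h)$. If $m<L-1$, at least $L-m$ paths are resolved. By Lemmas 3(a) and 4, Phase I lists a nearest beam to each of them, except with probability $L\eta$. Each such beam $k$ has $E_{r_0}(k)\ge c\sqrt s/r_0$ and $E_\rho(k)\le C\sqrt s/\rho$, with constants independent of $\rho$. We fix $\rho$ so large that accurate scores certify these beams. They are at least $\gamma K-1>2\rho$ apart, so Phase I finds anchors.

Let $i_0$ be the first stage with $n_i>72^2H$. By Lemma 1, each stage $i\ge i_0$ that is reached returns a beam, except with probability $(L+3)\eta\le1/4$. Stage $i$ costs at most $C2^i\Phi_m(\ell+\ln i)$ pulls. The expected length of the thread is therefore at most
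$$C\sum_{i\ge1}4^{-(i-i_0)^+}2^i\Phi_m(\ell+\ln i)\le C(\Phi_m+H)(\ell+\ln i_0).$$
If $H\le\Phi_m$, then $i_0\le5$. Otherwise $\ln i_0\le C\ln\ln(16+H)$. Interleaving the threads costs a factor of at most $L$, so the threads alone satisfy (9).

*Combination.* The threads alone are $\delta$-PAC. Applying Theorem 1(a) to them and letting $\delta\to0$ gives $T^*\le C(\Phi_{m(\mathbf h)}+H)$. With Lemma 5, this proves (9) and the PAC property of SLS.

For fixed regular $\mathbf h$, the threads are started with probability $o(1)$ and use fresh samples. They therefore contribute $o(\ell)$ to $\mathbb E[\tau]$. Lemma 5 and Theorem 1(a) now give (10). ∎

**Corollary 1.** *Let $2\le m\le L-1$. Consider the regular channels with $m(\mathbf h)\le m$, $\Delta\ge\Delta_0$ and peak SNR $s$. Over these channels,*
$$\sup_{\mathbf h}T^*_{\mathcal H_L}(\mathbf h)\asymp\frac K{K^{1/m}+s}.$$
*If $s\le K^{1/m}$, then for every $\delta\le1/10$ the least possible value of $\sup_{\mathbf h}\mathbb E[\tau]$, among algorithms that are $\delta$-PAC on $\mathcal H_L$, has order $K^{1-1/m}\ln(1/\delta)$. SLS attains this order for all $m$ simultaneously.*

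*Proof.* Theorems 1 and 2 give everything except the bound $T^*\le CK/s$. Put $w_k=32s/(s-x_k)^2$ for $k\ne k^*$, and $w_{k^*}=\max_{k\ne k^*}w_k$. Any alternative has $y_k\ge y_{k^*}$ for some $k\ne k^*$. Since $d(x,y)\ge(\sqrt x-\sqrt y)^2/4$, these two beams contribute at least $w_k(\sqrt s-\sqrt{x_k})^2/8\ge1$ in (5). By Lemma 2(iii) and (vi), at most $C$ beams have $x_k>s/2$. Hence $\sum_kw_k\le C(K+\Delta_0^{-2})/s$. ∎

Table I summarizes the comparison. Moreover, on any class where 2PHT&S or another algorithm is $\delta$-PAC for all small $\delta$, Theorem 1(a) shows that its asymptotic constant is at least the limit (10).

**Table I. Time complexities at bounded SNR and fixed relative gap**

| | $\mathbb E[\tau]$ at fixed $\delta$ | Coefficient of $\ln(1/\delta)$ as $\delta\to0$ |
|---|---|---|
| 2PHT&S [1] | $\Omega(K)$ | $c^*_{\rm I}+c^*_{\rm II}=\Omega(K/\ln K)$ under (6) |
| SLS, $m(\mathbf h)=m\ge2$ | $O(K^{1-1/m})$ | $T^*=O(K^{1-1/m})$ |
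| Worst-case lower bound, $m\ge2$ | $\Omega(K^{1-1/m})$ | $\Omega(K^{1-1/m})$ |
| SLS, $m(\mathbf h)=1$ | $O(\ln K\ln\ln K)$ | $T^*=O(\ln K\ln\ln K)$ |

## IV. Examples and Limitations

First, take $L=3$, the value used in the experiments of [1]. At fixed gap and confidence, SLS needs $O(\sqrt K)$ steps on every channel. It needs $O(\ln K\ln\ln K)$ steps when at least two paths are resolved. A single-path channel is among the hardest instances, because the algorithm must rule out a hidden pair of paths.

Second, the rule of 2PHT&S is not correct on all of $\mathcal H_L$. Let $K=2N$, so that $J=3$. As $K\to\infty$, the value $2\pi D(u)/K$ tends to $\pi$ at $u=0$, to $2\mathrm i/u$ at odd $u$, and to $0$ at other integers. Put a path of gain $1$ on the middle beam of a group, and a path of gain $0.9$ on the first beam of a group about $K/2$ away. The optimal beam belongs to the first path. The best group belongs to the second, since $0.9|\pi+2\mathrm i|>\pi$. A successful first phase of 2PHT&S thus discards the optimal beam.

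Third, the law (3) omits the noise power $|n|^2$, as in [1]. Weak side lobes therefore remain informative, and SLS relies on this. The guarantee survives under the exact power law when the SNR is high.

**Proposition 1.** *Suppose the rewards are $|\sqrt{x_A}+Z|^2$ with $Z\sim\mathcal{CN}(0,1)$. Omit the preliminary test, and use the mean reward as the batch value. Then SLS is $\delta$-PAC and satisfies (9) on the channels of $\mathcal H_L$ with $s\ge CK^{2L/(L-1)}$.*

*Proof.* A reward has mean $1+x$ and variance $1+2x$. So Lemma 1 holds with $1+x$ in place of $x$ and $4H$ in place of $H$, and scores estimate $1+E_r^2$. At the scales where Lemma 3 is used, Lemma 2 shows that the target cell has envelope at least $c\sqrt s\,K^{-L/(L-1)}\ge2B$. An accurately scored cell whose envelope is less than $1/(2B)$ times the target's therefore still ranks below the target. This is the only property of scores used in Appendix C.

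Certification still implies $E_{r_0}>2^LE_\rho$. Beams nearest to resolved paths are still certified for large $\rho$, because $1+E_\rho^2\le Cs/\rho^2$. The rest of the proof is unchanged. ∎

Finally, our constants are large and we report no simulations, so we claim no advantage at a particular size such as $K=120$. We prove no matching lower bound for $m=1$ or for the terms in $H$. The preliminary test optimizes over channels and need not be computationally efficient.

## V. Conclusion

We determined how the optimal time complexity of the bandit BA problem of [1] grows with the codebook size. With $m\ge2$ unresolved paths, moderate SNR and a fixed gap, it is $\Theta(K^{1-1/m}\ln(1/\delta))$ in the worst case, at every confidence level. SLS attains this order without knowing $m$, takes nearly logarithmic time when $m=1$, and has the optimal constant as $\delta\to0$.

## Appendix A: Proof of Theorem 1(b)

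Write $D(u)=(1-e^{\mathrm i\omega u})\varphi(u)$, where $\varphi(u)=\frac12+\frac{\mathrm i}2\cot(\pi u/K)$. We construct a channel with peak amplitude of order $K$, and rescale it in the last step.

*Step 1: the channel.* For $1\le l\le L-m$, let $o_l=\frac KN\lfloor(l-1)N/(2L)\rfloor$ and $t_l=t_1+o_l$. The shift $t_1\in[0,1/4]$, with $Nt_1\in\mathbb Z+\frac12$, is chosen in Step 2. The remaining paths have zero gain and position $3K/4$, and $\operatorname{dist}$ ignores them in this appendix. Put
$$X(t)=D(t-t_1)+\tfrac12\sum_{l=2}^{L-m}D(t-t_l)=(1-e^{\mathrm i\omega(t-t_1)})\,\psi(t),$$
where $\psi$ is the same combination of translates of $\varphi$.

The real part of $\psi$ is a constant that is at least $1/2$. Hence $|\psi(t)|\asymp K/\operatorname{dist}(t)$, and also $|\psi'(t)|\le CK/\operatorname{dist}(t)^2$. The condition on $Nt_1$ gives $|X(k)|\ge1/K$ for all integers $k$.

At any point, all but one of the summands of $X$ are $O(1)$. The even function $|D|$ decreases on $[0,K/N]$ and is at most $N/2$ on $[K/N,K/2]$. Also $|D(1/4)|\ge0.9N$, and
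$$\frac{|D(3/4)|}{|D(1/4)|}=\frac{3-4\sin^2(\omega/8)}{3-4\sin^2(\pi/(4K))}\le1-c.$$
Thus $k^*=0$, the gap is at least a constant $\Delta_0$, and the $L-m$ paths are resolved.

*Step 2: super arms do not cancel.* We choose $t_1$ so that
$$|X_A|\ge c\sum_{k\in A}|X(k)|\qquad\text{for all }A\in\mathcal A. \tag{11}$$
This is trivial for single beams. Let $A=\{k,\dots,k+n-1\}$ with $2\le n\le2\kappa+1$. If $\operatorname{dist}(k)\ge C_2$, then
$$X_A=\psi(k)\Big[n-e^{\mathrm i\omega(k-t_1)}\sum_{j<n}e^{\mathrm i\omega j}+O(1/C_2)\Big].$$
The sum has modulus at most $n-2+|1+e^{\mathrm i\omega}|\le n-c$. So (11) holds when the constant $C_2$ is large.

If instead $\|k-t_l\|<C_2$, put $\xi(u)=\int_0^\omega e^{\mathrm iuy}\,dy$. By a Riemann sum, $2\pi X_A/K$ equals $1$ or $\frac12$ times $\sum_{j<n}\xi(k+j-t_l)$, up to $O(1/K)$. For $o'\in[0,1]^{L-m}$, define
$$\Theta(\omega,o',t)=\min_{l,\ n,\ |k'|\le C_2+2}\Big|\sum_{j<n}\xi(k'+j-o'_l-t)\Big|,$$
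where $k'$ ranges over integers. As a function of $t$, each sum is the Fourier transform of a nonzero compactly supported function, so its zeros are isolated. Hence $\max_{t\in[1/10,1/5]}\Theta$ is positive. It is continuous in $(\omega,o')$, so by compactness it is at least $c$.

Take $o'_l$ to be the fractional part of $o_l$, and take $t_1$ within $1/N$ of a maximizer. Since $\Theta$ is Lipschitz in $t$, we get $|X_A|\ge cK$. This proves (11). In particular, $|X_A|\ge c/K$ for all $A$, and the channel is regular.

*Step 3: hidden clusters.* Let $\mathcal V=(t_1+\frac KN\mathbb Z)\cap[5K/8,7K/8]$, so that $|\mathcal V|\ge cK$. For $v\in\mathcal V$, define the $m$-path cluster
$$Y(t)=\sum_{l=0}^{m-1}(-1)^l\binom{m-1}lD\Big(t-v-\frac{lK}N\Big)=(1-e^{\mathrm i\omega(t-t_1)})\,\chi(t-v).$$
Here $\chi$ is the $(m-1)$st backward difference of $\varphi$ with step $K/N$. It is purely imaginary because $m\ge2$. The function $\cot y-1/y$ has bounded derivatives on $[-2,2]$, so the mean value theorem for differences gives
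$$\chi(u)=a_0Ku^{-m}\big(1+O(1/|u|+|u|/K)\big),\qquad C\le|u|\le K/2, \tag{12}$$
with $|a_0|\asymp1$. Consequently $|Y(t)|\le CK(1+\|t-v\|)^{-m}$ for all $t$.

With $v'=v+(m-1)K/(2N)$, we also have
$$|Y(t)|=2^{m-1}\Big|\sum_{\nu<N}\sin^{m-1}(\pi\nu/N)\,e^{2\pi\mathrm i\nu(t-v')/K}\Big|.$$
At a beam nearest to $v'$, the phases lie in an arc of length $\pi N/K\le\pi-c$. So $|Y|\ge cN$ at that beam.

Our alternative is the $L$-path channel $X+aY$ with $C_3\le|a|\le C$. For a large constant $C_3$, its peak amplitude exceeds $2N$. All its optimal beams then have $Y\ne0$ and lie within $C$ of $v$. In particular, beam $0$ is not optimal.

*Step 4: choice of $a$.* Let $Y_A=\sum_{k\in A}Y(k)$ and $G_A=Y_A/X_A$. Let $u$ be the signed distance from $v$ to the first beam of $A$. By (11) and (12), $|G_A|\le CK|u|^{-m}$ for $|u|\ge C_4$, where $C_4$ is a large constant. We arrange that $|1+aG_A|\ge1/2$ for all $A$, by treating three ranges.

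- For $C_4\le|u|\le K^{3/4}$, (11) and (12) give $G_A=a_0Ku^{-m}(1+\vartheta)/\psi(v)$ with $|\vartheta|\le1/2$. Choose the argument of $a$ so that $aa_0/\psi(v)$ is imaginary. Then $aG_A$ lies within angle $\pi/6$ of the imaginary axis, which suffices.
- At most $C$ super arms have $|u|<C_4$. Each can fail only if $|aG_A|\in(1/2,3/2)$, which excludes at most one of the moduli $|a|=4^jC_3$. Some bounded $j\ge0$ therefore works for all of them.
- For $|u|>K^{3/4}$, we have $|aG_A|\le CK^{-1/2}\le1/2$.

It remains to break ties. Near $v$, the imaginary part of $\psi$ is strictly decreasing. So the numbers $\overline{X(k)}Y(k)=|X(k)|^2\chi(k-v)/\psi(k)$ are distinct among the beams near $v$ with $Y(k)\ne0$. A tie between two such beams is thus a nontrivial polynomial equation in $(\Re a,\Im a)$. After an arbitrarily small change of $a$, the optimal beam is unique and
$$|1+aG_A|\ge1/3\qquad\text{for all }A. \tag{13}$$
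The alternative is now a regular member of $\mathcal H_L$.

*Step 5: divergence.* Scale both channels by the same factor, so that the first has peak SNR $s$. Let $y^v$ be the mean vector of the alternative. The normalization in (3) satisfies
$$\Big|\sum_{k\in A}\mathbf f_k\Big|^2=\frac1N\sum_{\nu<N}\Big|\sum_{j<|A|}e^{2\pi\mathrm i\nu j/K}\Big|^2\ge c,$$
as the terms with $\nu\le K/(6J)$ show. Since $y^v_A=x_A|1+aG_A|^2$, inequality (13) gives
$$d(x_A,y^v_A)\le C\ln(1+|G_A|^2)+4\big(\sqrt{x_A}-\sqrt{y^v_A}\big)^2\le C\ln(1+|G_A|^2)+\frac{Cs}{(1+|u|)^{2m}}.$$

Fix $A$ and sum over $v$. The boundedly many terms with $|u|<C_4$ have $|G_A|\le CK^2$. Therefore
$$\sum_{v\in\mathcal V}d(x_A,y_A^v)\le C\ln K+C\int_0^\infty\ln(1+CK^2u^{-2m})\,du+Cs\le C(K^{1/m}+s).$$
Averaging the constraints of (5) over $v$ gives $1\le C\frac{K^{1/m}+s}K\sum_Aw_A$ for every feasible $w$. ∎

## Appendix B: Proof of Lemma 2

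Let $z(t)=e^{2\pi\mathrm it/K}$ and $z_l=z(t_l)$. Note that $K|z(t)-z(u)|\asymp\|t-u\|$. By (2), $X(t)$ is the value at $z(t)$ of the polynomial
$$\sum_lb_l\frac{1-(z/z_l)^N}{1-z/z_l}=\frac{P_1(z)+z^NP_2(z)}{Q(z)},\qquad Q(z)=\prod_{l=1}^LK(z-z_l),$$
where $P_1$ and $P_2$ have degree at most $L-1$. Write $P=(P_1,P_2)$, with Euclidean norm $|P|$, and define
$$p_r(t)=\max_{\|u-t\|\le r}|P(z(u))|,\qquad E_r(t)=\frac{p_r(t)}{\prod_l(r+\|t-t_l\|)}.$$

Suppose that $u_1,\dots,u_L$ are within $r$ of $t$ and are pairwise at least $r/q_0$ apart. Lagrange interpolation gives, for all complex $\zeta$,
$$|P(\zeta)|\le C\Big(1+\frac{K|\zeta-z(t)|}r\Big)^{L-1}\max_j|P(z(u_j))|. \tag{14}$$
In particular, $p_{\bar r}(t)\le C(\bar r/r)^{L-1}p_r(t)$ for all $\bar r\ge r$.

*(i)* We have $p_r(t')\le p_{2r}(t)\le Cp_r(t)$, and the denominators differ by a factor of at most $2^L$.

*(ii)* We have $p_r\ge p_{r'}$. The ratio $(r'+y)/(r+y)$ is at least $r'/r$ for $y\ge0$, and at least $1/2$ for $y\ge r$.

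*(iii)* Choose $a\in[1,2]$ at distance at least $1/(4L)$ from all the numbers $K|z(t)-z_l|$. On the circle $K|\zeta-z(t)|=a$, we have
$$|Q(\zeta)|\ge c\prod_l(1+\|t-t_l\|),\qquad|\zeta|^N\le e^2,\qquad|P(\zeta)|\le Cp_1(t).$$
The maximum principle gives $|X(t)|\le CE_1(t)$.

For the second claim, greedily choose points $u_l$ within $r'$ of $t_l$ and pairwise at least $r'/L$ apart. For $j\ne l$ we have $r'+\|u_l-t_j\|\le(2L+1)\|u_l-u_j\|$. Hence
$$|P(z(u_l))|\le Cr'M_{r'}\prod_{j\ne l}\|u_l-u_j\|.$$
Interpolating at these nodes gives $|P(z(u))|\le Cr'M_{r'}\sum_l\prod_{j\ne l}\|u-u_j\|$. If $\|u-t\|\le r$, then $\|u-u_j\|\le2r+\|t-t_j\|$. Therefore $E_r(t)\le Cr'M_{r'}\sum_l(r+\|t-t_l\|)^{-1}$.

*(iv)* Given $t'$, put $\bar r=r+\|t-t'\|$. Then $p_r(t')\le C(\bar r/r)^{L-1}p_r(t)$. Each denominator factor is at least $\bar r/2$ at $t'$ and at most $2r$ at $t$. So $E_r(t')\le C(r/\bar r)E_r(t)\le CE_r(t)$.

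*(v)* At most $L$ of the $q_0$ points are within $r/(4q_0)$ of a path. By (14), for a small enough $c$, at most $L-1$ of them have $|P(z(u))|<c\,p_r(t)$. Let $u$ be any of the other points, which form a fraction of at least $19/20$. At both $z(u)$ and $z(u+1)$ we have $|Q|\asymp\prod_l(r+\|t-t_l\|)$, and the numerator of $X$ has modulus at most $\sqrt2\,p_r(t)$.

For the lower bound, (14) and Cauchy's estimate give $|P(z(u+1))-P(z(u))|\le Cp_r(t)/r$. The matrix with rows $(1,e^{\mathrm i\omega u})$ and $(1,e^{\mathrm i\omega(u+1)})$ has determinant of modulus $|1-e^{\mathrm i\omega}|$, which is at least $c$ by (1). Its inverse is therefore bounded. One of the two numerators thus has modulus at least $(c-C/r)p_r(t)$. These constants do not depend on $r_0$, so a large $r_0$ proves (v).

*(vi)* By (v), $E_{r_0}(k)\le C\sqrt s$ for all integers $k$. Then (i) and (ii) give $M_1\le C\sqrt s$, and (iii) with $r'=1$ gives $M_r\le C\sqrt s/r$. Finally,
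$$|P_1(z_l)|=K|b_l|\prod_{j\ne l}K|z_l-z_j|.$$
For a resolved path, $K|z_l-z_j|\ge c(r+\|t_l-t_j\|)$ for all $j\ne l$. Hence $E_r(t_l)\ge cK|b_l|/r\ge c\sqrt s/r$. ∎

## Appendix C: Proof of Lemma 4

Suppose that $k$ satisfies (8) at $r=r(j)$. Call a cell of this scale a *rival* if its envelope is at least $1/(2B)$ times that of the cell of $k$. By Lemma 2(i), a rival has envelope at least $cr^{1-m}M_r$. By Lemma 2(iii) with $r'=r$, it lies within $Cr^m$ of a path. There are therefore at most $Cr^{m-1}$ rivals.

We have $r(j)^{m-1}\le CW_j$. This is clear for $m=1$. For $m\ge2$, it follows from $R^m\le K$ when $r(j)=2^{-j}R$, and from $W_j\ge1/2$ when $r(j)=r_0$. Fix $C_1$ so that there are at most $C_1W_j$ rivals.

The anchors add at most $C$ retained cells in each round. So round $j$ has at most $C'\lceil C_1W_j\rceil$ active cells, for a constant $C'$. Set $c_1=1/(1+C')$.

Condition on the earlier rounds, and suppose that the cell of $k$ is active. If $k$ is within $r(j)+\rho$ of an anchor, its cell is retained. Otherwise, suppose that its score is accurate and yet it is dropped. Then at least $\lceil C_1W_j\rceil$ cells that are not rivals score at least as high, and all these scores are inaccurate. By Markov's inequality, this has probability at most $C'c_1\eta_j$. Thus $k$ is lost in round $j$ with probability at most $\eta_j$, and $\sum_j\eta_j\le\eta$.

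The number of pulls is at most $C\sum_jW_j\ln(1/(c_1\eta_j))\le C\Phi_m\ln(1/\eta)$. The last round has $W_{j^*}\le1$ and scale $r_0$; for $m\ge2$ the latter holds because $R^2\le K$. The output therefore has at most $C$ beams. ∎

## Appendix D: Proof of Lemma 5

Assume that the test is not skipped, so $\bar n\ge|\mathcal A|^2\ge K^2$. The estimates and the $\bar n$ extra pulls of each super arm cost at most $C\ell^{3/4}\ln\ell$. If $\mathbf h$ is not regular, some estimate is zero almost surely, and the test gives up. From now on, let $\mathbf h$ be regular.

*Error.* If $a\ne k^*$, then $x\in\mathrm{Alt}(a)$. Given the estimates, the likelihood ratio of $\lambda$ to $x$ on the new samples has mean one. By Markov's inequality, it reaches $2/\delta$ with probability at most $\delta/2$.

*Length.* For samples with mean square $V$, the average log-likelihood ratio of $x$ to $y$ equals
$$d(x,y)+\tfrac14\big(V-q(x)\big)(1/y-1/x). \tag{15}$$
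We also have, for all $x,y>0$,
$$x\sqrt{1+x}\,|1/y-1/x|\le6(1+d(x,y)). \tag{16}$$
To see this, put $u=x/y$. The left side is $\sqrt{1+x}\,|u-1|$, and $d=\frac12(u-1-\ln u)+\frac{x(u-1)^2}{4u}$. If $u\le4$, the left side is at most $3+4\sqrt d$. If $u>4$, then $d\ge\frac3{16}(1+x)(u-1)$.

Let $\mathcal E$ be the event that all estimates are accurate, so $\mathbb P(\mathcal E^c)\le1/\bar n$. Because of the cap $\ell/\epsilon$, the event $\mathcal E^c$ contributes at most $\ell\,\bar n^{-3/4}$ to the expected number of allocated pulls.

On $\mathcal E$, separation implies $a=k^*$. Moreover, (7) gives $|q(\lambda_A)-q(x_A)|\le23x_A\sqrt{(1+x_A)/\bar n}$. Taking the expectation of (15) under the parameter $\lambda$ yields
$$d(\lambda,y)=d(\lambda,x)+d(x,y)+\tfrac14\big(q(\lambda)-q(x)\big)(1/y-1/x).$$
By (16), $d(\lambda_A,y)\ge(1-\theta)d(x_A,y)-\theta$ for all $y>0$, where $\theta=35/\sqrt{\bar n}$.

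If $T^*\le1/\epsilon$, scaling and rounding up a minimizer of (5) shows that
$$\sum_An_A\le\frac{(1+\epsilon)T^*\ell}{1-\theta-\theta T^*}+|\mathcal A|\le2T^*\ell+|\mathcal A|. \tag{17}$$
If $T^*>1/\epsilon$, the cap limits the allocated pulls to $T^*\ell$. This proves the uniform bound on the length. The first inequality in (17) gives the asymptotic bound.

*Success.* Fix $\mathbf h$ with $T^*<\infty$, and let $\delta\to0$. On $\mathcal E$ and for small $\delta$, Lemma 1 and (17) show that the test reaches its last step. Let $V_A$ be the mean square of the new samples of $A$, and put
$$\theta'=\max_A\frac{3\,|V_A-q(\lambda_A)|}{2\lambda_A\sqrt{1+\lambda_A}}.$$
Each super arm has at least $\bar n$ new samples. By Chebyshev's inequality, $\theta'/\epsilon\to0$ in probability.

When $\theta'<1$, apply (15) and (16) at $\lambda$. The log-likelihood ratio against every $y\in\mathrm{Alt}(k^*)$ is then at least
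$$(1-\theta')(1+\epsilon)\ell-\theta'\sum_A(n_A+\bar n).$$
By (17), this exceeds $(1+\epsilon/2)\ell\ge\ln(2/\delta)$ with probability tending to one. ∎
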